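# How Short Can the Convergence Proof for Online Training Through Time Be? One Moment Bound and One Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Training Through Time (OTTT) trains spiking neural networks (SNNs) without storing their temporal computation graph, at the price of biased updates. Anonymous (2027) proved a finite-step bound on the hard-spike risk of its accumulation variant, OTTTA. This paper gives a shorter, self-contained proof under the same assumptions, for both deterministic and local zeroth-order spike derivatives. At a fixed parameter, one second moment controls the hard–soft error in both the loss and the update. Completing one square then gives a recursion in function values whose sum is the theorem. The argument needs no separate bias vectors, stationarity theorem, or expansion over backward paths. It also allows a step size four times larger and reduces every term of the bound by a factor of at least two.

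## 1 Introduction

SNNs communicate through binary spikes, so their risk is in general not differentiable. OTTT trains them by combining a hard forward pass, smooth surrogate derivatives, and presynaptic traces that replace backpropagation through time (BPTT) (Xiao et al., 2022). The resulting direction need not be the gradient of either the hard risk or its smoothed counterpart.

Theorem 1 of Anonymous (2027), called *the source* below, nevertheless bounds the hard risk after finitely many steps. Its proof identifies the mean update through an imported smoothing theorem and a path expansion. It then bounds two bias vectors, inserts their time averages into a stationarity bound, applies a Polyak–Łojasiewicz (PL) inequality, and returns to the hard risk.

Several of these stages can be dropped. In particular, expanding the mean update as gradient plus bias creates cross terms that must then be estimated. If the mean update is left whole, the descent inequality contains an exact square, which one samplewise comparison controls.

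The contributions are as follows:

- A complete proof of the source's theorem in seven displayed formulas (Section 6), using none of its lemmas and no external convergence or smoothing theorem.
- A stronger conclusion from the same argument: the step-size limit rises from $1/(4L_\delta)$ to $1/L_\delta$, and the five error terms shrink by factors $2,2,12,3,2$.

## 2 Related Work

**Online training of SNNs.** OTTT is due to Xiao et al. (2022). The smoothed reference, assumptions, and bias measures used here come from the source, whose proof is the only earlier one I know. The source also supplies two ideas kept below: comparing hard OTTT with BPTT through soft OTTT, and using trajectory stability for both the update and the risk.

**Biased optimization.** Completing the square in an inexact gradient step is classical. It appears in Friedlander & Schmidt (2012, Lemma 2.1) and, with noise separated from bias, in Ajalloeian & Stich (2020, Section 4), the closest precedent for Section 6.3. The PL theorem of the latter assumes a global PL inequality and a bias bound with uniform constants, so the calculation is redone here for a restricted domain and averaged errors. Function-value recursions under PL go back to Polyak (1963); see also Karimi et al. (2016). The random output iterate follows Ghadimi & Lan (2013).

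**Randomized derivatives.** Mukhoty et al. (2023) introduced the local zeroth-order (LocalZO) estimator and found its mean. The case needed here takes one integral. Factoring the mean of a backward pass over independent random matrices is a device used in randomized automatic differentiation (Oktay et al., 2021).

## 3 Preliminaries

The setting is that of the source. All norms are Euclidean, with matrices treated as vectors.

### 3.1 The Network and the Discrete Objective

A sample $\xi=(x,y)$ supplies the input $s^0$ to a feedforward leaky integrate-and-fire network with weights $W=(W^0,\dots,W^{N-1})\in\mathbb R^d$. For $1\le l\le N$ and $1\le t\le T$,

$$u^{l}[t]=\lambda\big(u^{l}[t-1]-V_{\rm th}s^{l}[t-1]\big)+W^{l-1}s^{l-1}[t]+b^{l},\qquad s^l[t]=h(r^l[t]),\tag{1}$$

where $r^l[t]=u^l[t]-V_{\rm th}$ and $h(a)=\mathbf 1_{\{a>0\}}$. The vectors $s^{\rm hard},r^{\rm hard}\in\mathbb R^M$ list all spikes and margins. The loss and the hard risk are

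$$\mathcal L_T(s,W;\xi)=\frac1T\sum_{t=1}^T\ell(s^N[t],y),\qquad F(W)=\mathbb E_\xi\,\mathcal L_T(s^{\rm hard},W;\xi).$$

### 3.2 The Smoothed Reference

Fix $\delta>0$ and a random variable $\epsilon$ with a symmetric continuous density $p_\epsilon$. Put

$$h_\delta(a)=\mathbb P(a+\delta\epsilon>0),\qquad g_\delta(a)=h_\delta'(a)=\delta^{-1}p_\epsilon(a/\delta).$$

Running (1) with $h_\delta$ in place of $h$ produces the soft trajectory $(s^\delta,r^\delta)$. Its risk is $F_\delta(W)=\mathbb E_\xi\,\mathcal L_T(s^\delta,W;\xi)$. Its full BPTT gradient is $G^{B}=\nabla_W[\mathcal L_T(s^\delta(W;\xi),W;\xi)]$.

### 3.3 The OTTT Update

Given a trajectory $(s,r)$, form the traces $\widehat a^{\,l}[t]=\lambda\widehat a^{\,l}[t-1]+s^l[t]$ and the matrices $\Gamma^l[t]=\operatorname{diag}g_\delta(r^l[t])$. With the same-time backward pass written out, the $W^l$ block of the direction $G^{\rm OTTT}_\delta(s,r,W;\xi)$ is

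$$\frac1T\sum_{t=1}^T\Gamma^{l+1}[t](W^{l+1})^\top\Gamma^{l+2}[t]\cdots(W^{N-1})^\top\Gamma^N[t]\;\nabla_s\ell(s^N[t],y)\,\widehat a^{\,l}[t]^\top.\tag{2}$$

For $l=N-1$ the matrix chain is just $\Gamma^N[t]$. Write $G^{h}$ and $G^{\delta}$ for this direction on the hard and soft trajectories.

OTTTA starts from a fixed $W_0$ and iterates $W_{k+1}=W_k-\eta\widehat g_k$. In the deterministic-surrogate version, $\widehat g_k$ is a mini-batch average of $G^h$ at $W_k$. The LocalZO version replaces each diagonal entry $g_\delta(a)$ in that computation by

$$Z(a;z)=\frac{\big(h(a+\delta z)-h(a-\delta z)\big)z}{2\delta c},\tag{3}$$

averaged over $m$ draws. Here $z$ has an even density $p_z$ and $c=\mathbb Ez^2\in(0,\infty)$. In this version the smoothing density is, by definition, $p_\epsilon(a)=c^{-1}\int_{|a|}^\infty t\,p_z(t)\,dt$. The perturbations do not enter the forward pass.

## 4 Assumptions and Bias Measures

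### 4.1 Assumptions

These are the six hypotheses of the source. The history before step $k$ is denoted by $\mathcal F_k$.

**Assumption 1 (Smoothness).** $F_\delta$ is bounded below and has an $L_\delta$-Lipschitz gradient. Also, $G^B$ is integrable and $\nabla F_\delta=\mathbb E_\xi G^B$.

**Assumption 2 (Sampling and variance).** Given $\mathcal F_k$, the mini-batch is a fresh draw from the data distribution, and any perturbations are independent of it and across spike nodes. Moreover,

$$\mathbb E\big[\|\widehat g_k-\mathbb E[\widehat g_k\mid\mathcal F_k]\|^2\mid\mathcal F_k\big]\le\sigma^2:=\sigma_{\rm mb}^2+\sigma_{\rm sg}^2/m.$$

**Assumption 3 (Stability of the direction).** For any $W$ and any two trajectories with the same input,

$$\|G^{\rm OTTT}_\delta(s,r,W;\xi)-G^{\rm OTTT}_\delta(s',r',W;\xi)\|\le L_{\rm OTTT}\big(\|s-s'\|+\|r-r'\|\big).$$

**Assumption 4 (Stability of the trajectory).** At the iterates and at the point $W^\star_{\mathcal U}$ below, for almost every $\xi$,

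$$\rho:=\|s^{\rm hard}-s^\delta\|+\|r^{\rm hard}-r^\delta\|\le\Lambda_\delta\|h(r^{\rm hard})-h_\delta(r^{\rm hard})\|.$$

**Assumption 5 (Lipschitz loss).** Each map $s\mapsto\mathcal L_T(s,W;\xi)$ is $L_s$-Lipschitz on $[0,1]^M$.

**Assumption 6 (Restricted PL).** A deterministic set $\mathcal U$ almost surely contains $W_0,\dots,W_K$. There are $W^\star_{\mathcal U}\in\mathcal U$ and $\mu_{\mathcal U}>0$ such that

$$0\le\Delta(W):=F_\delta(W)-F_\delta(W^\star_{\mathcal U})\le\frac{\|\nabla F_\delta(W)\|^2}{2\mu_{\mathcal U}}\qquad(W\in\mathcal U).$$

### 4.2 Two Bias Measures

With $\Psi(a)=\mathbb P(|\epsilon|\ge a)$, the threshold-tail functional and the temporal-decoupling discrepancy are

$$\mathcal T_\delta(W)=\mathbb E_\xi\sum_{i=1}^M\Psi\big(|r_i^{\rm hard}|/\delta\big),\qquad D_\delta^2(W)=\mathbb E_\xi\|G^\delta-G^B\|^2.$$

Let $R$ be uniform on $\{0,\dots,K-1\}$ and independent of the run. The averages of these measures over the first $K$ steps are

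$$\overline{\mathcal T}_{\delta,K}=\mathbb E\,\mathcal T_\delta(W_R),\qquad\overline D^2_{\delta,K}=\mathbb E\,D_\delta^2(W_R).$$

## 5 Main Convergence Result

**Theorem 1 (Hard-risk guarantee for OTTTA).** *Under Assumptions 1–6, either version of OTTTA with $0<\eta\le1/L_\delta$ satisfies*

$$\begin{aligned}\mathbb E F(W_R)-F(W^\star_{\mathcal U})\le{}&\frac{\Delta(W_0)}{\mu_{\mathcal U}\eta K}+\frac{L_\delta\eta\sigma^2}{2\mu_{\mathcal U}}+\frac{L_{\rm OTTT}^2\Lambda_\delta^2}{4\mu_{\mathcal U}}\overline{\mathcal T}_{\delta,K}+\frac{\overline D^2_{\delta,K}}{\mu_{\mathcal U}}\\&+\frac{L_s\Lambda_\delta}{2}\Big(\sqrt{\overline{\mathcal T}_{\delta,K}}+\sqrt{\mathcal T_\delta(W^\star_{\mathcal U})}\Big).\end{aligned}\tag{4}$$

All five terms are nonnegative. Multiplying them by $2,2,12,3,2$, respectively, gives exactly the bound in Eq. (13) of the source, which is stated for $\eta\le1/(4L_\delta)$. Theorem 1 therefore contains that result at full strength.

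## 6 Convergence Analysis: One Moment Bound and One Square

This section is the whole proof. Assume $\overline D^2_{\delta,K}<\infty$, since otherwise (4) is trivial.

### 6.1 Comparison at a Fixed Parameter

Fix $W$ as in Assumption 4. Since $\epsilon$ is symmetric and has no atoms, every real $a$ satisfies $|h(a)-h_\delta(a)|=\mathbb P(\epsilon>|a|/\delta)=\frac12\Psi(|a|/\delta)$. Squaring Assumption 4 and using $\Psi^2\le\Psi$ gives

$$\mathbb E_\xi\,\rho^2\le\tfrac14\Lambda_\delta^2\,\mathcal T_\delta(W).\tag{5}$$

By Assumption 5 and Cauchy–Schwarz,

$$|F(W)-F_\delta(W)|\le L_s\,\mathbb E_\xi\,\rho\le\tfrac12L_s\Lambda_\delta\sqrt{\mathcal T_\delta(W)}.\tag{6}$$

By Assumption 3, $\|G^h-G^B\|\le L_{\rm OTTT}\,\rho+\|G^\delta-G^B\|$ for each sample. Hence (5) and $\frac12(a+b)^2\le a^2+b^2$ give

$$\tfrac12\,\mathbb E_\xi\|G^h-G^B\|^2\le\tfrac14L_{\rm OTTT}^2\Lambda_\delta^2\,\mathcal T_\delta(W)+D_\delta^2(W)=:B(W).\tag{7}$$

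Because $\mathcal T_\delta\le M$, the mean $\mathbb EB(W_k)$ is finite for $k<K$. In particular, $G^h$ is almost surely integrable in $\xi$ at these iterates.

### 6.2 The Mean Update

In both versions, $v_k:=\mathbb E[\widehat g_k\mid\mathcal F_k]$ equals $\mathbb E_\xi G^h$ evaluated at $W_k$. For deterministic surrogates this follows directly from Assumption 2.

For LocalZO, the numerator of (3) equals $|z|\mathbf 1_{\{\delta|z|>|a|\}}$ outside the null event $\delta|z|=|a|$. Thus, for every $a$,

$$\mathbb E_zZ(a;z)=\frac1{\delta c}\int_{|a|/\delta}^\infty t\,p_z(t)\,dt=g_\delta(a).\tag{8}$$

Given $\mathcal F_k$ and the mini-batch, the only random factors in a summand of (2) are the estimated diagonal matrices. They belong to distinct layers and so are independent. Taking the expectation replaces each by its mean, which is the corresponding $\Gamma$ by (8). This reduces the claim to the deterministic case.

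### 6.3 From One Step to the Hard-Risk Guarantee

Put $p_k=\nabla F_\delta(W_k)$. Then $v_k-p_k=\mathbb E_\xi[G^h-G^B]$, so Jensen's inequality and (7) give $\frac12\|v_k-p_k\|^2\le B(W_k)$.

Integrating the Lipschitz gradient along a segment gives $F_\delta(W+w)\le F_\delta(W)+\langle\nabla F_\delta(W),w\rangle+\frac{L_\delta}2\|w\|^2$. With $W=W_k$ and $w=-\eta\widehat g_k$,

$$\begin{aligned}\mathbb E[\Delta(W_{k+1})\mid\mathcal F_k]-\Delta(W_k)&\le-\eta\langle p_k,v_k\rangle+\tfrac12L_\delta\eta^2\big(\|v_k\|^2+\sigma^2\big)\\&\le-\tfrac\eta2\|p_k\|^2+\tfrac\eta2\|v_k-p_k\|^2+\tfrac12L_\delta\eta^2\sigma^2\\&\le-\eta\mu_{\mathcal U}\Delta(W_k)+\eta B(W_k)+\tfrac12L_\delta\eta^2\sigma^2.\end{aligned}\tag{9}$$

The first line uses the variance bound. The second uses $L_\delta\eta\le1$ and completes the square. The third uses Assumption 6 and the bound on $v_k-p_k$.

Since $\Delta(W_k)\ge0$, induction in (9) shows that $\mathbb E\Delta(W_k)$ is finite for all $k\le K$. Take expectations and sum over $k<K$. The left side telescopes to $\mathbb E\Delta(W_K)-\Delta(W_0)\ge-\Delta(W_0)$. Dividing by $\eta\mu_{\mathcal U}K$ yields

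$$\mathbb E\Delta(W_R)\le\frac{\Delta(W_0)}{\mu_{\mathcal U}\eta K}+\frac{L_\delta\eta\sigma^2}{2\mu_{\mathcal U}}+\frac{\mathbb EB(W_R)}{\mu_{\mathcal U}}.\tag{10}$$

By the definition of $B$, the right side is the sum of the first four terms of (4). Finally, (6) at $W_R$ and at $W^\star_{\mathcal U}$ gives

$$F(W_R)-F(W^\star_{\mathcal U})\le\Delta(W_R)+\tfrac12L_s\Lambda_\delta\Big(\sqrt{\mathcal T_\delta(W_R)}+\sqrt{\mathcal T_\delta(W^\star_{\mathcal U})}\Big).\tag{11}$$

Taking expectations and using (10) and the concavity of the square root proves (4). $\square$

## 7 Discussion and Limitations

The source's proof occupies the twenty numbered displays (57)–(76), and also draws on its Section 6 and the LocalZO theorem quoted in its Appendix A.1. The table shows what replaces each stage.

| Stage | Source | This paper |
|---|---|---|
| Smoothing error | Inequality proved in three cases | One symmetry identity |
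| Bias | Two vectors, bounded separately and recombined | One samplewise bound, (7) |
| Local estimator | Imported theorem | One integral, (8) |
| Mean update | Expansion over backward paths | Independence of the factors in (2) |
| Descent | Two Young inequalities, then coefficient estimates | One exact square, (9) |
| Summation | Averaged bias bound, stationarity bound, then PL | One sum of function values, (10) |

Inserting the calculation of Ajalloeian & Stich (2020) into the source's proof would shorten the last two stages and leave the first four in place.

The direct integral also settles a small technical point. The source quotes (8) only for almost every margin $a$, but hard margins can have atoms. Section 6.2 proves it for every $a$.

The simplification comes from removing intermediate results. Each tool is standard, and the strategy of descending on a smooth reference remains the source's. The limitations of the theorem are also unchanged: the network is feedforward, the weights are fixed within a sequence, stability and PL are assumed, and $D_\delta^2$ enters the bound without being estimated.

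## 8 Conclusion

The hard-risk guarantee for OTTTA follows from a second-moment bound on the hard–soft distance, the unbiasedness of the backward pass, and one completed square. This route covers both derivative estimators and gives smaller constants over a wider range of step sizes.
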